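# Base-point-free approximations of typical nonexpansive set-valued mappings into Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gadhi and Ichatouhane define first-order approximations of a set-valued mapping without fixing a point of its value. We study these approximations for a typical, in the sense of Baire category, nonexpansive compact-valued mapping from an $n$-dimensional normed space $X$ into Euclidean $\mathbb R^m$, $m\ge2$. For every norm on $X$, we determine the one-operator approximations at almost every point. They depend neither on the mapping nor on the point. For Euclidean $X$ they are exactly the linear isometries, and we also describe all bounded approximations at almost every point. For $X=\ell_p^n$, $n\ge2$, a one-operator approximation exists almost everywhere if $p=1$, if $p>2$, or if $p=2$ and $n\le m$. In the other cases it exists at no point.

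**Keywords:** approximations, set-valued mappings, Rademacher's theorem, Baire category, uniform convexity

## 1. Introduction

Approximations are sets of linear operators which replace the derivative in nonsmooth optimization; see Jourani and Thibault (1993) and Allali and Amahroq (1997). Khanh and Tuan (2011, 2015) defined them for a set-valued mapping $F$ at a point $(\bar x,\bar y)$ of its graph. To treat the set criterion, Gadhi and Ichatouhane (2022) removed the base point $\bar y$ and used the whole difference $F(x)-F(\bar x)$. The element of $F(\bar x)$ from which an increment is measured may then change with $x$.

We consider the following question:

> Which sets of operators approximate a typical nonexpansive compact-valued mapping in this sense? In particular, is one operator enough at almost every point, as in Rademacher's theorem?

Let $X$ be an $n$-dimensional normed space and let $Y=\mathbb R^m$, $m\ge2$, be Euclidean. We define a class of *rigid* operators in terms of the norms alone. For a typical $F$, we prove that a non-rigid operator is an approximation at no point, whereas at almost every point all rigid operators are approximations.

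If $X$ is Euclidean, we obtain more. For a typical $F$ and almost every $\bar x$, a bounded set $A$ is an approximation if and only if

$$\text{for every unit vector } v\in X \text{ there is } M\in \operatorname{cl}A \text{ with } |Mv|=1. \tag{1}$$

Thus, for $n\le m$, every linear isometry is a derivative of $F$ almost everywhere. For $n>m$, no operator is a derivative anywhere. The second alternative also holds on $\ell_p^n$ for $1<p<2$ and all $n,m\ge2$.

Rademacher's theorem has been extended to Almgren's $Q$-valued functions (De Lellis and Spadaro, 2011, Theorem 1.13), and Daniilidis and Quincampoix (2022) give a set-valued version based on convex processes. Dymond and Maleva (2025) study nondifferentiability of typical single-valued mappings. The closest result known to us is due to Kirchheim, Spadaro and Székelyhidi (2015): a typical nonexpansive mapping between Euclidean spaces of equal dimension has an isometry as its derivative almost everywhere. There the derivative is unique, and its existence does not depend on the norms. Both features are lost in our setting.

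We use the Baire category method for differential inclusions (Cellina, 1980) and transversal oscillations in the spirit of Nash (1954). Branched sheets with orthogonal perturbations also appear in Schioppa's (2016) construction of unrectifiable currents.

Section 2 introduces rigid operators and a gluing construction. Necessary conditions are proved in Section 3 and sufficient conditions in Section 4. Section 5 concludes.

## 2. Preliminaries

Throughout, $X=(\mathbb R^n,\|\cdot\|)$, $n\ge1$, carries an arbitrary norm, and $Y=(\mathbb R^m,|\cdot|)$, $m\ge2$, is Euclidean. Closed unit balls and unit spheres are denoted by $\mathbb B$ and $\mathbb S$. For $\xi\in X^*$ and $u\in Y$, the operator $x\mapsto\xi(x)u$ is written $\xi\otimes u$. Isometries are linear and need not be onto. We put $d(A,B)=\inf\{|a-b|:a\in A,\ b\in B\}$. For $\lambda>0$, the function $\tau_\lambda(s)=d(s,2\lambda\mathbb Z)$ has values in $[0,\lambda]$ and slopes $\pm1$.

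Let $\mathcal N$ be the set of mappings $F:X\rightrightarrows Y$ with nonempty compact values such that

$$F(x)\subseteq F(x')+\|x-x'\|\,\mathbb B_Y\qquad\text{for all }x,x'\in X.$$

Uniform convergence on bounded sets, in the Hausdorff metric, makes $\mathcal N$ completely metrizable. A property holds for a *typical* $F$ if it holds on a dense $G_\delta$ subset of $\mathcal N$.

**Definition 1** (Gadhi and Ichatouhane, 2022) *A set $A\subseteq L(X,Y)$ is a first-order approximation of $F\in\mathcal N$ at $\bar x$ if, for every $\varepsilon>0$ and all $x$ close enough to $\bar x$,*

$$\big(F(x)-F(\bar x)\big)\cap\big(A(x-\bar x)+\varepsilon\|x-\bar x\|\mathbb B_Y\big)\ne\emptyset .$$

If $A=\{T\}$, we call $T$ a *linear approximation*. For $t>0$, put

$$Q_tF(x,v)=\frac{F(x+tv)-F(x)}{t}.$$

**Lemma 1** *A nonempty bounded set $A$ is an approximation of $F$ at $\bar x$ if and only if $d(Av,Q_tF(\bar x,v))\to0$ as $t\downarrow0$, for every $v\in\mathbb S_X$.*

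**Proof** Definition 1 requires this convergence to be uniform on $\mathbb S_X$. The functions of $v$ involved have the common Lipschitz constant $1+\sup_{M\in A}\|M\|$, so pointwise convergence is uniform. ■

For $\xi\in\mathbb B_{X^*}$, $v\in X$ and $s\ge0$, define

$$q_\xi(v)=\sqrt{\|v\|^2-\xi(v)^2},\qquad 
\sigma(\xi,v)=\max\{\eta(v):\eta\in X^*,\ |\eta|\le q_\xi\text{ on }X\},$$

$$\rho(v,s)=\inf_{\xi\in\mathbb B_{X^*}}\big(|\xi(v)-s|+\sigma(\xi,v)\big).$$

For orthonormal $u,\nu\in Y$, the inequality $|\eta|\le q_\xi$ means $\|\xi\otimes u+\eta\otimes\nu\|\le1$. Hence $\sigma(\xi,v)$ is the largest sideways velocity, in the direction $v$, which can be added to $\xi\otimes u$ within the unit ball. It follows that $\sigma$ is concave and even in $\xi$. It is also a seminorm in $v$, bounded by $\|v\|$. Consequently, $\rho$ is continuous and positively homogeneous.

**Definition 2** *An operator $T\in L(X,Y)$ is rigid if $\rho(v,|Tv|)=0$ for all $v\in X$.*

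**Lemma 2** *(a) The function $\sigma(\xi,\cdot)$ is the largest seminorm below $q_\xi$, and*

$$\sigma(\xi,v)=\inf\Big\{\sum_{j=1}^{n+1}q_\xi(v_j):\ v_1+\dots+v_{n+1}=v\Big\}.$$

*(b) If $\rho(v,s)=0$, there are extreme points $\xi_k$ of $\mathbb B_{X^*}$ with $\xi_k(v)\to s$ and $\sigma(\xi_k,v)\to0$.*

**Proof** (a) The infimum over all finite decompositions of $v$ is the largest seminorm below $q_\xi$. It equals $\sigma(\xi,v)$ by the Hahn–Banach theorem. Carathéodory's theorem for cones in $X\times\mathbb R$ reduces the number of terms to $n+1$.

(b) Write $\xi\in\mathbb B_{X^*}$ as $\alpha\xi_1+(1-\alpha)\xi_2$, with $\xi_1$ extreme, $\|\xi_2\|\le1$ and $1/(n+1)\le\alpha\le1$. Concavity gives $\sigma(\xi,v)\ge\alpha\sigma(\xi_1,v)$. For $\eta=\alpha(\xi_1-\xi)$, the functionals

$$\xi+\eta=(1-\alpha)\xi+\alpha\xi_1,\qquad \xi-\eta=\alpha\xi+(1-\alpha)\xi_2$$

lie in $\mathbb B_{X^*}$. Thus $|\xi|+|\eta|\le\|\cdot\|$, and $\sigma(\xi,v)\ge\alpha|\xi_1(v)-\xi(v)|$. Apply both estimates along a minimizing sequence for $\rho(v,s)$. ■

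Recall that $X$ is *2-uniformly convex* if, for some $\kappa\in(0,1]$,

$$\|a+b\|^2+\|a-b\|^2\ge2\|a\|^2+2\kappa^2\|b\|^2\qquad(a,b\in X). \tag{2}$$

For $1<p\le2$, the space $\ell_p^n$ satisfies (2) with $\kappa^2=p-1$ (Ball, Carlen and Lieb, 1994).

**Proposition 1** *(a) We have $\rho(v,\|v\|)=0$ for all $v$. In particular, isometries are rigid.*

*(b) If $X$ is 2-uniformly convex, every rigid operator is an isometry.*

*(c) A rigid operator of rank one exists if $X=\ell_p^n$ with $p=1$ or $2<p\le\infty$, and also if $n=2$ and $X$ is not 2-uniformly convex.*

**Proof** (a) If $\xi$ norms $v$, then $\sigma(\xi,v)\le q_\xi(v)=0$.

(b) Let $\|\xi\|=\|v_0\|=\xi(v_0)=1$ and $b\in\ker\xi$. Apply (2) to $v_0+b/2$ and $b/2$. Since $\|v_0+b/2\|\ge1$, we get $q_\xi(v_0+b)\ge\kappa\|b\|/2$. By homogeneity and continuity, $q_\xi$ dominates the seminorm $v\mapsto\frac\kappa2\|v-\xi(v)v_0\|$. Hence

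$$\sigma(\xi,v)\ge\tfrac\kappa2\big(\|v\|-|\xi(v)|\big).$$

Concavity and $\sigma(0,v)=\|v\|$ extend this to all $\xi\in\mathbb B_{X^*}$. Therefore $\rho(v,s)=0$ forces $s=\|v\|$.

(c) Put $c=\inf_{\|\xi\|=1}\max_{\|v\|=1}\sigma(\xi,v)$. If $c=0$ and $\xi$ is a cluster point of a minimizing sequence, then $\xi\otimes u$ is rigid for every $u\in\mathbb S_Y$. We show that $c=0$ in each case.

- For $p>2$, take $v_0=e_1$ and $\xi(x)=x_1$. For $p=1$, take $v_0=(1/n,\dots,1/n)$ and $\xi(x)=\sum x_i$. Then $q_\xi(v_0+b)=o(\|b\|)$ as $b\to0$ in $\ker\xi$. Any $\eta$ with $|\eta|\le q_\xi$ thus vanishes at $v_0$ and on $\ker\xi$, so $\sigma(\xi,\cdot)=0$.

- Let $n=2$ and $c>0$. Given $a\in\mathbb S_X$, choose a norming functional $\xi$, and $\eta$ with $|\eta|\le q_\xi$ and $\|\eta\|\ge c$. Then $\ker\eta=\mathbb Ra$, so
$$\|b\|\le|\xi(b)|+2\operatorname{dist}(b,\mathbb Ra)\le|\xi(b)|+2|\eta(b)|/c .$$
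Also $\|a+b\|^2+\|a-b\|^2\ge2+2\xi(b)^2+2\eta(b)^2$. Together these inequalities give (2). ■

Both main theorems rely on the next construction.

**Definition 3** *Let $0<r<1/4$ and $\Omega:X\to Y$. An $(r,\Omega)$-tent with centre $p\in X$ and jump $w\in Y$ is a nonexpansive mapping $\varphi:X\to2\mathbb B_Y$ such that*

$$\varphi(x)=\Omega(x)\ \text{ if }\|x-p\|\le r,\qquad \varphi(x)=\Omega(x)+w\ \text{ if }\|x-p\|\ge1-r .$$

**Lemma 3** *Let $F\in\mathcal N$ have Lipschitz constant $L<1$, and let $0<r<(1-L)/7$. There is a finite set $W\subset\{w\in Y:|w|<1-4r\}$ with the following property. Suppose that, for one mapping $\Omega$, we are given $(r,\Omega)$-tents $\varphi_{p,w}$ for all centres $p\in X$ and jumps $w\in W$. Then there is $G\in\mathcal N$, within uniform Hausdorff distance $4$ of $F$, of the form*

$$G(x)=\{\psi_j(x):\ j\in J,\ \|x-p_j\|\le1\},\qquad \psi_j=z_j+\varphi_{p_j,w_j}. \tag{3}$$

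*Each bounded set contains $p_j$ for only finitely many $j$, and each $x$ satisfies $\|x-p_j\|<r$ for some $j$.*

We call the mappings $\psi_j$ the *sheets* of $G$.

**Proof** Choose lattices $P\subset X$ and $Z\subset Y$ at distance less than $r$ from every point of their respective spaces. Put

$$J=\{(p,z)\in P\times Z:\ d(z,F(p))\le L+2r\},\qquad W=\{w\in Z:\ |w|\le L+3r\}.$$

For $j=(p,z)\in J$, choose $z'\in Z$ with $d(z',F(p))\le r$ and $|z'-z|\le L+3r$. Set $p_j=p$, $z_j=z$, $w_j=z'-z$, and define $G$ by (3).

- Each point of $G(x)$ is within $2+(L+2r)+L\le4$ of $F(x)$. Conversely, let $y\in F(x)$, and take $p\in P$, $z\in Z$ at distance less than $r$ from $x$, $y$. Then $j=(p,z)\in J$ and $|\psi_j(x)-y|\le r+2$.

- Suppose that $j=(p,z)$ and $\|x-p\|=1$, so that $\psi_j(x)=z'+\Omega(x)$. Take $p'\in P$ with $\|x-p'\|<r$. Since
$$d(z',F(p'))\le r+L(1+r)\le L+2r,$$
the pair $j'=(p',z')$ belongs to $J$. Moreover, $\psi_{j'}(x)=\psi_j(x)$.

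- Given $y=\psi_j(x)\in G(x)$ and $x'\in X$, move along the segment from $x$ to $x'$. Follow the current sheet to the boundary of its ball, and then change sheets as above. After each change we can travel a distance at least $1-r$. We therefore reach, in finitely many steps, a point $y'\in G(x')$ with $|y-y'|\le\|x-x'\|$. ■

**Remark 1** Put $F^\ell(x)=\ell F(x/\ell)$. Suppose that $\mathcal D\subseteq\mathcal N$ is invariant under these rescalings for rational $\ell>0$, and that every $F$ with Lipschitz constant less than $1$ is within uniform distance $4$ of a member of $\mathcal D$. Then $\mathcal D$ is dense. Indeed, if $G$ is within $4$ of $F^k$, then $G^{1/k}$ is within $4/k$ of $F$. Also, $LF\to F$ as $L\uparrow1$, for every $F\in\mathcal N$.

## 3. Necessary conditions

**Definition 4** *A compact set $C\subset Y$ is avoidable in the direction $v\in\mathbb S_X$ if*

- *(A1) $C\cap a\mathbb S_Y=\emptyset$ for some $a\in[0,1)$;*
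- *(A2) for all orthonormal $u,\nu\in Y$ and all $\xi\in X^*$ with $\|\xi\|<1$, there is $\eta\in X^*$ such that $\|\xi\otimes u+\eta\otimes\nu\|<1$ and neither of the points $\xi(v)u\pm\eta(v)\nu$ belongs to $C$.*

**Proposition 2** *Let $C$ be avoidable in the direction $v$. For a typical $F\in\mathcal N$ and every $x\in X$, there are arbitrarily small $t>0$ with $Q_tF(x,v)\cap C=\emptyset$.*

**Proof** *Step 1.* Given $r$ and $W$ as in Lemma 3, we construct tents whose one-sided derivatives in the direction $v$ exist everywhere and never belong to $C$.

Let
$$\mathcal O=\{S\in L(X,Y):\|S\|<1,\ Sv\notin C\},$$
an open set. Fix $e\in\mathbb S_Y$ and $\eta_0\in X^*$ with $\|\eta_0\|=\eta_0(v)=a$. By (A1), the compact set $\{\eta_0\otimes\nu:\nu\in\mathbb S_Y\}$ lies in $\mathcal O$. Put
$$K=\{x:2r\le\|x\|\le1-2r\},\qquad U=\{x:r<\|x\|<1-r\}.$$

Fix $w\in W$ and write $w=|w|u$ with $u\in\mathbb S_Y$. Since $|w|<1-4r$, mollifying a suitable function of $\|x\|$ gives a smooth $g:X\to[0,|w|]$ such that $\|g'\|<1$, $g=0$ for $\|x\|\le2r$, and $g=|w|$ for $\|x\|\ge1-2r$. Since $m\ge2$, there is a smooth $\nu:X\to\mathbb S_Y$ equal to $e$ off $U$ and orthogonal to $u$ on $K$. Put

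$$S(x,\eta)=g'(x)\otimes u+\eta\otimes\nu(x).$$

By (A2) and compactness, $K$ is covered by open sets $V_1,\dots,V_N$ with closures in $U$, for which there are $\eta_1,\dots,\eta_N\in X^*$ satisfying

$$S(x,\pm\eta_i)\in\mathcal O\qquad\text{for all }x\in\operatorname{cl}V_i. \tag{4}$$

This also holds for $i=0$ and $V_0=X\setminus K$, because $g'=0$ on $\operatorname{cl}V_0$. All the operators in (4) lie in one compact subset of $\mathcal O$.

Using a partition of unity, choose smooth $\beta_i:X\to[0,1]$, $0\le i\le N$, with $\beta_i=1$ off $V_i$ and $\min_i\beta_i=0$ everywhere. These functions are constant off $U$. For $0<\lambda<1$, define

$$\omega_p(x)=\max_{0\le i\le N}\big\{\tau_\lambda(\eta_i(x))-2\lambda\beta_i(x-p)\big\},\qquad
\varphi_{p,w}(x)=g(x-p)u+\omega_p(x)\nu(x-p).$$

We have $0\le\omega_p\le\lambda$, so an index $i$ attaining the maximum satisfies $x-p\in V_i$. In particular, $\varphi_{p,w}$ takes the values prescribed in Definition 3 for $\Omega=(\tau_\lambda\circ\eta_0)e$. This mapping $\Omega$ depends neither on $p$ nor on $w$.

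A one-sided directional derivative of a finite maximum equals that of one of the active functions. Hence, for all $x,h\in X$, there are a sign and an index $i$ with $x-p\in V_i$ such that

$$\big|\varphi_{p,w}'(x;h)-S(x-p,\pm\eta_i)h\big|\le c\lambda\|h\|,$$

where $c$ does not depend on $x,h,p,\lambda$. Take $\lambda$ small enough for all the finitely many $w\in W$. Then (4) gives
$$|\varphi_{p,w}'(x;h)|\le\|h\|,\qquad \varphi_{p,w}'(x;v)\notin C$$
for all $x,h,p,w$. The locally Lipschitz mappings $\varphi_{p,w}$ are therefore nonexpansive, and they are the required tents.

*Step 2.* Let $\mathcal D$ consist of those $G\in\mathcal N$ such that, for each $x$, the set $Q_tG(x,v)$ misses $C$ for all sufficiently small $t$. Build $G$ by Lemma 3 from the tents of Step 1. For fixed $x$ and $t<1$, the elements of $Q_tG(x,v)$ are among the quotients

$$\big(\psi_j(x+tv)-\psi_i(x)\big)/t,$$

with $i,j$ in a fixed finite set. As $t\downarrow0$, such a quotient tends to infinity in norm if $\psi_j(x)\ne\psi_i(x)$. Otherwise it tends to $\psi_j'(x;v)\notin C$. Thus $G\in\mathcal D$, and $\mathcal D$ is dense by Remark 1.

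*Step 3.* The pairs $(F,x)$ such that $Q_tF(x,v)\cap C=\emptyset$ for some $t\in(0,1/k)$ form an open subset of $\mathcal N\times X$. By compactness, the set $\mathcal U_k$ of mappings having this property at every $x\in k\mathbb B_X$ is open. It contains $\mathcal D$. The dense $G_\delta$ set $\bigcap_k\mathcal U_k$ has the required property. ■

**Theorem 1** *A typical $F\in\mathcal N$ has the following properties at every $\bar x\in X$.*

*(i) Every linear approximation of $F$ at $\bar x$ is rigid.*

*(ii) If $X$ is Euclidean, every bounded approximation of $F$ at $\bar x$ satisfies (1).*

**Proof** Fix a countable dense set $\Sigma\subseteq\mathbb S_X$. Apply Proposition 2 to each $v\in\Sigma$ and each finite union of closed rational balls which is avoidable in the direction $v$. Compact subsets of avoidable sets are avoidable. Lemma 1 therefore gives the following for a typical $F$:

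$(\ast)$ if $A$ is a bounded approximation at some point and $v\in\Sigma$, then no compact neighborhood of $(\operatorname{cl}A)v$ is avoidable in the direction $v$.

(i) Suppose that $T$ is not rigid. By continuity, $\rho(v,|Tv|)=2\delta>0$ for some $v\in\Sigma$. Put $c=\min\{\delta,1\}/5$ and $C=Tv+c\mathbb B_Y$. By $(\ast)$, it suffices to show that $C$ is avoidable.

The norms of the points of $C$ fill an interval of length at most $2/5$, which gives (A1). In (A2), take $\eta=0$ if $\xi(v)u\notin C$. Otherwise $\big||\xi(v)|-|Tv|\big|\le c$, and so $\sigma(\xi,v)\ge\delta$. Let $2\eta$ attain the maximum defining $\sigma(\xi,v)$. Then

$$\xi(b)^2+\eta(b)^2\le\tfrac34\xi(b)^2+\tfrac14\|b\|^2<\|b\|^2\qquad(b\ne0).$$

Moreover, $\eta(v)\ge\delta/2>\operatorname{diam}C$, so $\xi(v)u\pm\eta(v)\nu\notin C$.

(ii) If (1) fails, it fails on an open set of unit vectors, hence for some $v\in\Sigma$. By $(\ast)$, it suffices to show that every compact set $C$ disjoint from $\mathbb S_Y$ is avoidable.

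Condition (A1) is clear. Given $\xi$ with $\|\xi\|<1$, choose $\theta\in(\|\xi\|,1)$ with $C\cap\theta\mathbb S_Y=\emptyset$. The form $B(a,b)=\theta^2\langle a,b\rangle-\xi(a)\xi(b)$ is an inner product. For $\eta=B(v,\cdot)/\sqrt{B(v,v)}$, the Cauchy–Schwarz inequality gives $\xi^2+\eta^2\le\theta^2\|\cdot\|^2$, with equality at $v$. This proves (A2). ■

**Example 1** Let $X=\ell_{3/2}^n$, $n\ge2$. This space has no isometry into $Y$. By Proposition 1(b) and Theorem 1, a typical $F$ has no linear approximation at any point. Thus Rademacher's theorem fails for Lipschitz compact-valued mappings whenever $n,m\ge2$, even with a moving base point.

For $m\ge3$, let $Y^+\ne Y$ be a convex cone with nonempty interior. Carry out the construction in a linear hyperplane which misses $\operatorname{int}Y^+$. Then the hypothesis $F(x)-F(x)\subseteq Y\setminus(-\operatorname{int}Y^+)$ of Gadhi and Ichatouhane (2022) holds at every $x$. There is still no linear approximation, since its orthogonal projection onto the hyperplane would be one as well.

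## 4. Sufficient conditions

The next lemma recovers vector increments from the derivative of one scalar function. It is related to the classical principle that a maximal directional derivative controls the other directions; see Fitzpatrick (1984). Here the freedom to move the base point is used.

**Lemma 4** *Let $H$ be nonexpansive with nonempty compact values near $x$, and let $u\in\mathbb S_Y$. Suppose that $h(\cdot)=\max\{\langle u,y\rangle:y\in H(\cdot)\}$ is differentiable at $x$, with $h'(x)=\xi$. Then, whenever $v=v_1+\dots+v_N$,*

$$\limsup_{t\downarrow0}d\big(\xi(v)u,\,Q_tH(x,v)\big)\le3N\sum_{j=1}^Nq_\xi(v_j). \tag{5}$$

**Proof** Put $s=\sum_jq_\xi(v_j)$, and let $a$ be the sum of those $v_j$ with $\xi(v_j)\ge0$. Consider two chains of steps starting from $a$. The steps $-v_j$ with $\xi(v_j)\ge0$ lead to $0$. The steps $v_j$ with $\xi(v_j)<0$ lead to $v$.

Choose $y_0\in H(x+ta)$ with $\langle u,y_0\rangle=h(x+ta)$, the same for both chains. In either chain, list the steps as $b_1,b_2,\dots$ in order of decreasing norm, and choose successively

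$$y_i\in H\big(x+t(a+b_1+\dots+b_i)\big),\qquad |y_i-y_{i-1}|\le t\|b_i\|.$$

Let $t\downarrow0$ along a sequence realizing the upper limit in (5). After passing to a subsequence, $(y_i-y_{i-1})/t\to z_i$ in both chains, with $|z_i|\le\|b_i\|$.

Put $\delta_i=\|b_i\|+\xi(b_i)$. As $\xi(b_i)\le0$, we have $\delta_i^2\le\delta_i\|b_i\|\le q_\xi(b_i)^2$. The definition and differentiability of $h$ give $\sum_{l\le i}\langle u,z_l\rangle\le\sum_{l\le i}\xi(b_l)$, that is,

$$\sum_{l\le i}\big(\langle u,z_l\rangle+\|b_l\|\big)\le\sum_{l\le i}\delta_l .$$

All terms on the left are nonnegative. Using the order of the steps, we obtain

$$\big|z_i+\|b_i\|u\big|^2\le2\|b_i\|\big(\|b_i\|+\langle u,z_i\rangle\big)\le2\sum_{l\le i}\|b_l\|\delta_l\le2s^2 .$$

Hence $|z_i-\xi(b_i)u|\le\sqrt2\,s+\delta_i\le3s$.

The difference of the endpoints of the two chains, divided by $t$, belongs to $Q_tH(x,v)$. Summing the last estimate over the $N$ steps shows that its limit is within $3Ns$ of $\xi(v)u$. ■

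**Definition 5** *A branch of $F\in\mathcal N$ is a pair of open balls $V\subset X$, $O\subset Y$, with rational centres and radii, such that $F(x)$ meets $O$ and misses $\partial O$ for all $x\in\operatorname{cl}V$.*

By compactness, the values over $\operatorname{cl}V$ stay at a positive distance from $\partial O$. Thus $F(\cdot)\cap O$ is compact-valued and locally nonexpansive, hence nonexpansive on the convex set $V$. For the same reason, if $F_j\to F$, then $(V,O)$ is a branch of $F_j$ for large $j$, and $F_j\cap O\to F\cap O$ uniformly on $V$.

**Lemma 5** *Fix an extreme point $\xi$ of $\mathbb B_{X^*}$, a vector $u\in\mathbb S_Y$ and $\varepsilon>0$. For a branch $(V,O)$ of $F$, put $h_{F,O}(x)=\max\{\langle u,y\rangle:y\in F(x)\cap O\}$. Let $E(F)$ be the union, over all branches, of the Borel sets*

$$\{x\in V:\ h_{F,O}'(x)\text{ exists and }\|h_{F,O}'(x)-\xi\|<\varepsilon\}.$$

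*Then $E(F)$ has full Lebesgue measure for a typical $F$.*

**Proof** Let $\mathcal D$ consist of those $G\in\mathcal N$ such that almost every $x$ admits a branch $(V,O)$ with $x\in V$ and $h_{G,O}'(x)=\xi$.

*Step 1: $\mathcal D$ is dense.* Take $F,r,W$ as in Lemma 3, and let $K=\{x:2r\le\|x\|\le1-2r\}$. Let $\chi$ equal $0$ on $[0,2r]$, equal $1$ on $[1-2r,\infty)$, and be affine in between. Put $\omega^+=\tau_r\circ\xi$, $\omega^-=r-\omega^+$, and

$$\varphi^\pm_{p,w}(x)=\chi(\|x-p\|)\,w+\min\{\omega^\pm(x),\operatorname{dist}(x-p,K)\}\,u .$$

Both summands are nonexpansive. Every segment splits into at most five pieces, on each of which one summand is constant. Hence $\varphi^\pm_{p,w}$ are $(r,\omega^\pm u)$-tents. Lemma 3 gives two mappings $G^+$ and $G^-$. Their union $G$ belongs to $\mathcal N$ and is within distance $4$ of $F$.

Almost every $x$ has the following properties:

- $\xi(x)\notin r\mathbb Z$, and $\|x-p_j\|\ne1$ for all $j$;
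- all sheets of $G^+$ and $G^-$ are differentiable at $x$;
- sheets with the same value at $x$ have the same derivative there.

The last property holds because the derivative of a Lipschitz mapping vanishes almost everywhere on its zero set.

Near such an $x$, some sheet of $G^+$ differs from $\omega^+u$ by a constant, and some sheet of $G^-$ differs from $\omega^-u$ by a constant. One of them has derivative $\xi\otimes u$. Let $y\in G(x)$ be its value. Choose a rational ball $O\ni y$ whose closure contains no other point of the finite set $G(x)$.

For a small rational ball $V\ni x$, the pair $(V,O)$ is a branch, and $G\cap O$ consists on $V$ of sheets through $(x,y)$. They all have derivative $\xi\otimes u$ at $x$, so $h_{G,O}'(x)=\xi$. Thus $G\in\mathcal D$, and Remark 1 applies.

*Step 2: stability.* We use the fact that weak convergence to an extreme point is strong; compare Visintin (1984). Let $F_j\to G\in\mathcal D$. Take a branch $(V,O)$ of $G$ for which
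$$E=\{x\in V:h_{G,O}'(x)=\xi\}$$
has positive measure. The nonexpansive functions $h_{F_j,O}$ converge uniformly to $h_{G,O}$ on $V$, so their derivatives converge weakly* in $L^\infty$.

The distributions of $h_{F_j,O}'$ on $E$ are therefore probability measures on $\mathbb B_{X^*}$ whose barycentres tend to $\xi$. As $\xi$ is extreme, their only possible limit is the Dirac measure at $\xi$. Hence $\operatorname{meas}(E\setminus E(F_j))\to0$.

Countably many such sets $E$ cover almost all of $X$. Consequently, $\operatorname{meas}(k\mathbb B_X\setminus E(F_j))\to0$ for each $k$. The interior of

$$\{F:\ \operatorname{meas}(k\mathbb B_X\setminus E(F))<1/k\}$$

thus contains the dense set $\mathcal D$. Intersecting over $k$ completes the proof. ■

**Theorem 2** *For a typical $F\in\mathcal N$, the following holds at almost every $\bar x$. Let $A\subset L(X,Y)$ be bounded, and suppose that for each $v\in\mathbb S_X$ there is $M\in\operatorname{cl}A$ with $\rho(v,|Mv|)=0$. Then $A$ is an approximation of $F$ at $\bar x$. The exceptional null set does not depend on $A$.*

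**Proof** Apply Lemma 5 with $\xi$ in a countable dense subset of the extreme points, $u$ in a countable dense subset of $\mathbb S_Y$, and $\varepsilon=1/k$. For a typical $F$, almost every $\bar x$ lies in all the resulting sets $E(F)$. Fix such a point.

Apply Lemma 4 to the mappings $H=F\cap O$, noting that $Q_tH\subseteq Q_tF$. This gives (5) for $F$ at $\bar x$, for pairs $(\xi',u')$ arbitrarily close to any $(\xi,u)$ with $\xi$ extreme and $|u|=1$. For a fixed decomposition of $v$, both sides of (5) are continuous in $(\xi,u)$. Pass to the limit, and then minimize over decompositions using Lemma 2(a). We get

$$\limsup_{t\downarrow0}d\big(\xi(v)u,\,Q_tF(\bar x,v)\big)\le3(n+1)\,\sigma(\xi,v)$$

for all extreme $\xi$, all $u\in\mathbb S_Y$ and all $v\in X$.

By Lemma 2(b), it follows that $d(z,Q_tF(\bar x,v))\to0$ whenever $\rho(v,|z|)=0$. Take $z=Mv$ and apply Lemma 1. ■

Theorems 1 and 2, together with Proposition 1, give the following.

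**Corollary 1** *For a typical $F\in\mathcal N$, the linear approximations at almost every point are exactly the rigid operators. If there is no rigid operator, $F$ has no linear approximation at any point. In particular:*

*(a) For Euclidean $X$, at almost every point the bounded approximations are exactly the bounded sets satisfying (1).*

*(b) For 2-uniformly convex $X$, at almost every point the linear approximations are exactly the isometries of $X$ into $Y$.*

*(c) For $X=\ell_p^n$, $n\ge2$, linear approximations exist almost everywhere if $p=1$, if $2<p\le\infty$, or if $p=2$ and $n\le m$. Otherwise they exist nowhere.*

*(d) For $n=2$, linear approximations exist nowhere if the norm is 2-uniformly convex and does not come from an inner product. For every other norm they exist almost everywhere.*

When one operator is not enough, (1) shows how many contractions are needed.

**Corollary 2** *Let $X$ be Euclidean. For a typical $F\in\mathcal N$ and almost every $\bar x$, the least Hausdorff dimension of a compact approximation consisting of operators of norm at most $1$ is $\max\{n-m,0\}$.*

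**Proof** For $n\le m$, use one isometry. Let $n>m$, and let $A$ be such an approximation. If $\|M\|\le1$ and $|Mv|=\|v\|=1$, then $M^{\top}Mv=v$. By (1), the image of the Lipschitz mapping $(M,z)\mapsto M^{\top}z$ on $A\times\mathbb S_Y$ contains $\mathbb S_X$. Hence $\dim_HA+m-1\ge n-1$.

For equality, write $X=\mathbb R^{m-1}\times\mathbb R^{n-m+1}$. The operators $(x',x'')\mapsto(x',\langle e,x''\rangle)$, with $e$ a unit vector of $\mathbb R^{n-m+1}$, have norm $1$. They form a compact set of dimension $n-m$ which satisfies (1). ■

**Example 2** The bound on the norms matters in Corollary 2. Fix $u\in\mathbb S_Y$ and consider

$$A=\{x\mapsto s\,x_i\,u:\ 0\le s\le\sqrt n,\ 1\le i\le n\}.$$

This is a bounded analogue of the union of coordinate axes in Gadhi and Ichatouhane (2022, Example 1). Every Euclidean unit vector has a coordinate of modulus at least $1/\sqrt n$, so $A$ satisfies (1). Hence these $n$ segments approximate a typical $F$ almost everywhere, for all $n$ and all $m\ge2$.

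## 5. Conclusion

For typical nonexpansive compact-valued mappings from a finite-dimensional normed space into Euclidean $\mathbb R^m$, $m\ge2$, we determined the base-point-free linear approximations at almost every point. For Euclidean domains, we determined all bounded approximations there. The answer depends only on the norms and is invariant under rotations of the target. These approximations therefore cannot, by themselves, distinguish descent from ascent for a typical mapping.

We have not treated non-Euclidean targets, nor described all bounded approximations on non-Euclidean domains.
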